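\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Con}{\mathrm{Con}}

\title{Approximation Schemes for Budgeted Clustering with Outliers\\ in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering with outliers we open some centres, discard some points, and serve the rest. In planar graphs, local search handles this well when all centres cost the same. With non-uniform opening costs its locality gap is unbounded.

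We study edge-weighted planar graphs with arbitrary opening costs and a budget $B$. The cost of serving a point may be any nondecreasing function of its distance, and each point may have its own function. For every constant $\eps>0$ we give a deterministic polynomial-time algorithm that spends at most $B$, has service cost at most that of the best solution with $z$ outliers, and serves at least a $1-\eps$ fraction as many points as that solution. The same algorithm is a PTAS for budgeted maximum coverage by balls in planar graphs and by disks of arbitrary radii in the plane. To our knowledge, the best previous polynomial-time ratio for these problems was $1-1/e+\Omega(1)$. We also show that budget $(1+\eps)B$ suffices to match the optimal service cost with only $z$ outliers, in quasi-polynomial time $n^{O(\eps^{-2}\log n)}$.

The main tool is a polynomial-size library of separators. It is computed without knowing the solution, yet every solution can be cut apart recursively along it while losing only an $\eps$ fraction of its weight over all levels together.
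\end{abstract}

\section{Introduction}

A provider that places facilities on a road network usually has a fixed budget, faces different prices at different locations, and cannot afford to reach everybody. It must decide both where to build and whom to leave out. Charikar et al.~\cite{CKMN} introduced clustering with \emph{outliers} to model the second decision.

Friggstad, Khodamoradi, Rezapour and Salavatipour~\cite{FKRS} analyzed multiswap local search for such problems, and two of their findings motivate this paper. The first is that, in a minor-closed family of graphs, a local optimum with $(1+\eps)k$ centres and $z$ outliers costs no more than the best solution with $k$ centres and $z$ outliers. Their argument only compares distances, so it does not matter which monotone function of distance is being minimized. The second is that local search has an unbounded locality gap once opening costs are non-uniform, even in planar graphs. We ask whether guarantees of the first kind depend on uniform costs, or whether only local search does.

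In \emph{budgeted clustering with outliers} we are given a connected graph $G$ with nonnegative edge lengths and shortest-path metric $\delta$, a set $\cX$ of points and a set $\cC$ of possible centres located at vertices, opening costs $f_i\ge0$, and a budget $B$. Each point $j$ has a nondecreasing \emph{loss} function $g_j\ge0$ and a nonincreasing \emph{profit} function $u_j\ge 0$. A solution opens $S\subseteq\cC$ and serves $J\subseteq\cX$, and the other points are outliers. Its opening cost, loss and profit are
\[
f(S)=\sum_{i\in S}f_i,\qquad \sum_{j\in J}g_j(\delta(j,S)),\qquad \sum_{j\in J}u_j(\delta(j,S)).
\]
With unit costs and unit profits, the losses $g_j(x)=x$ and $g_j(x)=x^2$ give $k$-median and $k$-means with outliers. With zero loss, and a profit that drops to zero beyond a given radius, we get budgeted maximum coverage by balls. In the latter case distances cannot be rounded at all.

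\subsection{Related work}

In general metrics, Krishnaswamy, Li and Sandeep~\cite{KLS} gave constant-factor approximations for $k$-median and $k$-means with outliers. In doubling metrics, Cohen-Addad, Feldmann and Saulpic~\cite{CFS} gave approximation schemes with $(1+\eps)z$ outliers. In planar graphs, Cohen-Addad, Pilipczuk and Pilipczuk~\cite{CPP} gave a PTAS for facility location with non-uniform opening costs. These algorithms distort distances, so they do not apply to arbitrary monotone functions.

Local search does not distort distances in planar settings. With uniform costs it gives a PTAS for hitting disks~\cite{MR}, for clustering in minor-free graphs~\cite{CKM}, and for maximum coverage whenever exchange graphs are planar~\cite{CDRS}.

With non-uniform costs and exact distances, less is known. Budgeted maximum coverage has a $(1-1/e)$-approximation~\cite{KMN,Svi}, which is optimal for general set systems unless $\mathrm P=\mathrm{NP}$~\cite{Fei}. Browne and Chang~\cite{BC} recently gave a constant-factor approximation for weighted distance domination in planar graphs. Bhore, Chan and Manurangsi~\cite{BCM} then obtained the ratio $1-1/e+\Omega(1)$ for budgeted coverage by balls in planar graphs and for a range of geometric set systems.

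Recursive separators give ratio $1+\eps$ for weighted packing and covering problems in quasi-polynomial time. This was done for polygons by Adamaszek, Har-Peled and Wiese~\cite{AHW}, for pseudodisks by Mustafa, Raman and Ray~\cite{MRR}, and for planar graphs by Pilipczuk, van Leeuwen and Wiese~\cite{PLW}, using the Voronoi separators of Marx and Pilipczuk~\cite{MP}. These schemes lose a fraction of the solution at each of logarithmically many levels. Each separator must therefore have polylogarithmic complexity, and the running time is $2^{\mathrm{poly}(1/\eps,\log n)}$.

\subsection{Our results}

All algorithms are deterministic, $n$ is the size of the input, and $0<\eps\le1$. The main result respects the budget and the optimal loss exactly, and approximates only the profit.

\begin{theorem}\label{thm:main}
Consider an instance on a planar graph together with a target $Q$. Suppose some solution has opening cost at most $B$ and profit at least $Q$, and let $OPT$ be the least loss of such a solution. In time $n^{O(1/\eps^4)}$ we can find a solution with opening cost at most $B$, loss at most $OPT$, and profit at least $(1-\eps)Q$.
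\end{theorem}

With unit profits and $Q=|\cX|-z$, the solution has at most $z+\eps(|\cX|-z)$ outliers. Some slack is needed unless $\mathrm P=\mathrm{NP}$, because the case $\eps=0$ includes planar dominating set~\cite{GJ}. With zero loss we get approximation schemes that violate no constraint.

\begin{theorem}\label{thm:cover}
The following problems have a PTAS, for arbitrary nonnegative costs and profits.
\begin{enumerate}
\item In a planar graph, maximize $\sum_j u_j(\delta(j,S))$ subject to $f(S)\le B$. This includes budgeted maximum coverage by balls.
\item Given source disks with costs and target disks with profits in the plane, with arbitrary rational centres and radii, choose sources of total cost at most $B$ to maximize the profit of the targets they intersect.
\end{enumerate}
\end{theorem}

Radii may be zero. So the second item includes budgeted maximum coverage of points by disks, budgeted maximum hitting set for disks, and budgeted maximum dominating set in disk graphs given by their disks.

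The slack can be moved from the outliers to the budget, at a cost in running time. This gives a weighted counterpart, for planar graphs, of the guarantee in~\cite{FKRS}.

\begin{theorem}\label{thm:exact}
Consider an instance on a planar graph that has a solution with opening cost at most $B$ and at most $z$ outliers, and let $OPT$ be the least loss of such a solution. In time $n^{O(\eps^{-2}\log n)}$ we can find a solution with opening cost at most $(1+\eps)B$, at most $z$ outliers, and loss at most $OPT$.
\end{theorem}

We do not obtain the guarantee of Theorem~\ref{thm:exact} in polynomial time. Our proofs use planarity and do not cover general minor-closed families. The constants in the exponents are very large, and we have not tried to reduce them.

\medskip\noindent
\textbf{Outline of the paper:} Section~\ref{sec:alg} states a structure theorem and derives Theorem~\ref{thm:main} from it. Sections~\ref{sec:arcs}--\ref{sec:decomp} prove the structure theorem. Section~\ref{sec:ext} proves Theorems~\ref{thm:cover} and~\ref{thm:exact}.

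\subsection{Preliminaries and Notation}

All numbers are rational, and $g_j,u_j$ are given by their values at the distances $\delta(j,i)$, $i\in\cC$. We may assume that $G$ is a simple plane triangulation whose vertex set $V$ has at least four vertices, since adding very long edges changes no distance. A vertex set is \emph{connected} if it induces a connected subgraph. We set $\delta(v,\emptyset)=\infty$.

The structural part of the paper concerns a finite ordered set $F$ of \emph{sites}. A site $o$ has a location in $V$ and a weight $w(o)\in\{1,4,16,\dots\}$. Several sites may share a location. We write $F_s=\{o\in F:w(o)\le s\}$, and $P[A]$ for the sites of $P$ located in $A\subseteq V$. If $u$ lies on a shortest path from $v$ to $o$, the triangle inequality gives
\begin{equation}\label{eq:path}
\delta(v,o')-\delta(v,o)\le\delta(u,o')-\delta(u,o)\qquad\text{for every site }o'.
\end{equation}

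Fix a shortest-path tree towards each vertex. Given a nonempty $O\subseteq F$, let $o(v)$ be the site of $O$ nearest to $v$, with ties broken by the order of $F$. The \emph{route} of $v$ is the path from $v$ to $o(v)$ in the tree towards the location of $o(v)$. By~\eqref{eq:path}, every vertex $u$ on this route has $o(u)=o(v)$, so the route of $u$ is a tail of the route of $v$.

Call $O$ \emph{reduced} if $o(v)=o$ whenever $v$ is the location of $o\in O$. A site that fails this condition is not $o(v)$ for any $v$, so it can be deleted. Subsets of reduced sets are reduced.

\section{Budgeted Clustering with Outliers in Planar Graphs}\label{sec:alg}

\subsection{The Structure Theorem}

\begin{definition}
A \emph{decomposition} is a rooted tree in which each node $a$ has a region $R_a\subseteq V$, a nonempty set $X_a\subseteq R_a$, and a set $\Gamma_a\subseteq F$. The region of the root is $V$. The regions of the children of $a$ are the components of $G[R_a\setminus X_a]$. Node $a$ \emph{buys} the sites of $\Gamma_a$ that are not in the set $\Gamma$ of its parent, and the root buys all of its sites.
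\end{definition}

The sets $X_a$ partition $V$. Every site of $\Gamma_a$ is bought by $a$ or by an ancestor of $a$.

\begin{theorem}\label{thm:structure}
Given $G$, $F$ and $\eps$, in time $(n+w(F))^{O(1/\eps^4)}$ we can compute families $\cV\subseteq2^V$ and $\cG\subseteq2^F$ with the following property. For every nonempty $O\subseteq F$ there are a set $D\subseteq O$ with $w(D)\le\eps\,w(O)$ and a decomposition with all $R_a,X_a\in\cV$ and all $\Gamma_a\in\cG$, such that:
\begin{enumerate}
\item[(i)] if $v\in X_a$ and $o(v)\notin D$, then $\delta(v,\Gamma_a)\le\delta(v,O)$;
\item[(ii)] apart from at most one purchase of each site of $O$, the purchases have total weight at most $\eps\,w(O)$.
\end{enumerate}
\end{theorem}

\subsection{The Algorithm and Its Analysis}

Assume $Q>0$, and put $\eta=\eps/4$ and $\nu=|\cC|$. The weight of a centre should reflect both its cost and the profit it earns in the optimum. We do not know the latter, so Algorithm~\ref{alg:main} creates a site for every possible weight.

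\begin{algorithm}[t]
\caption{Budgeted Clustering with Outliers}\label{alg:main}
\begin{algorithmic}
\For{each $A\subseteq\cC$ with $|A|\le\lceil1/\eta\rceil$ and $f(A)\le B$}
\State Set $B'=B-f(A)$, and treat the centres of $A$ as having cost $0$.
\State If $B'=0$, ignore all centres of positive cost and set $B'=1$.
\State Create a site $(i,w)$ for each centre $i$ and each power $w$ of $4$ in $[\max(1,\nu f_i/B'),\,4\nu)$.
\State Compute $\cV,\cG$ by Theorem~\ref{thm:structure} with accuracy $\eta/24$.
\State Round costs up to multiples of $\eta B'/(4\nu)$ and profits down to multiples of $\eta Q/|\cX|$.
\State Find a plan of least loss with cost at most $B'$ and profit at least $(1-4\eta)Q$, if any.
\EndFor
\State \Return the centres bought and the points served by the best plan found
\end{algorithmic}
\end{algorithm}

A \emph{plan} is a decomposition over $\cV,\cG$ together with a set of served points. Its cost is the total rounded cost of its purchases. A served point $j$ located in $X_a$ requires $\Gamma_a\ne\emptyset$, and contributes its loss and rounded profit at distance $\delta(j,\Gamma_a)$. By monotonicity, opening the centres bought by a plan gives a solution that is at least as good as the plan in all three quantities.

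The best plan is found by dynamic programming in order of region size. A table entry consists of a region $R$, the set $\Gamma_0$ of its parent, a rounded cost, and a rounded profit capped at $\lceil|\cX|/\eta\rceil$ units. It stores the least loss. To fill it, try every $\Gamma\in\cG$ and every nonempty $X\in\cV$ inside $R$ for which all components of $G[R\setminus X]$ are in $\cV$. Pay for $\Gamma\setminus\Gamma_0$. Then add in the components, and the decisions for the points in $X$, one at a time as in the knapsack problem. Since $w(F)=O(\nu^2)$, the total time is $n^{O(1/\eps^4)}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to exhibit an admissible plan of loss at most $OPT$. Take an optimal solution $S$, of profit $\Pi\ge Q$. Fix an order of the centres, and order the sites compatibly with it. Assign each served point to its nearest centre, breaking ties by this order, and let $\Pi_i$ be the profit assigned to $i$. Let $A$ consist of the $\lceil1/\eta\rceil$ centres of largest profit, or of all of $S$ if there are fewer. Every other centre has $\Pi_i\le\eta\Pi$.

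We first free some budget. Sort the centres of $S\setminus A$ that have positive cost by increasing $\Pi_i/f_i$. Close the shortest prefix of cost at least $\eta f(S\setminus A)$, and discard its points. The last centre of the prefix has profit at most $\eta\Pi$, and so do the others together. The remaining set $S'\supseteq A$ has profit at least $(1-2\eta)\Pi$. With $A$ free, its cost is at most $(1-\eta)B'$.

Let $O$ contain, for each $i\in S'$, the site whose weight is the least power of $4$ that is at least $\max(1,\nu f_i/B',\nu\Pi_i/\Pi)$. Then $w(O)\le12\nu$. Apply Theorem~\ref{thm:structure}. Both $D$ and the additional purchases have weight at most $\eta\nu/2$.

Discard the points assigned to $D$. Their profit is at most $\eta\Pi/2$. By~(i), every point still served is charged a distance no larger than in $S$. So the loss is at most $OPT$, and the rounded profit is at least $(1-3\eta)\Pi-\eta Q\ge(1-4\eta)Q$.

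The additional purchases cost at most $\eta B'/2$. There are at most $2\nu$ purchases in all, so rounding adds at most another $\eta B'/2$. Hence the plan costs at most $B'$.
\end{proof}

\subsection{Proof of the Structure Theorem: An Outline}

As in~\cite{MP,PLW}, a separator comes with a set of \emph{guards}, which are sites that we open. A route that crosses the separator can be diverted to a guard, unless its own site is closer than every guard at the crossing. In that case we give the site up, as in~\cite{AHW}. Unlike in those papers, our guards need not belong to the solution, and a separator may have unboundedly many of them.

There are three steps. First, we build a polynomial-size library of separators, in which cutting a set $P$ of sites costs only a constant times $(\sum_{o\in P}w(o)^{3/2})^{2/3}$. Because the exponent exceeds $1$, each site's share of the cost decreases geometrically up the recursion, so the number of levels does not matter. For a \emph{known} weighted graph, separators bounded by the $\ell_2$-norm of the weights are classical~\cite{GM,Dji}; see~\cite{MPW} for minor-free graphs. Here the graph to be separated is the Voronoi diagram of an unknown solution.

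Second, a region must be describable by constantly many library members. We therefore halve the boundary of a region along with its contents, in the manner of Frederickson~\cite{Fre}. Third, heavy sites are opened outright and become part of the boundary. The first two steps both rest on the separator lemma of the next section.

\section{Separators Made of Few Arcs}\label{sec:arcs}

An \emph{arc system} is a family of connected vertex sets, called \emph{arcs}, such that every edge of $G$ has both ends in some arc. Its \emph{hop metric} $h$ is the distance in the graph that joins two vertices whenever they lie in a common arc. We write $\Ball(x,r)$ for the vertices within $r$ hops of a vertex or vertex set $x$. Balls around vertices are connected in $G$. Given a root $r$, \emph{level $\ell$} is the set $\{v:h(r,v)=\ell\}$. Adjacent vertices are in equal or consecutive levels.

A shortest chain of arcs from $r$ to $u$ contains an $r$--$u$ path of $G$, which we call a \emph{geodesic}. A vertex in the $i$th arc of the chain is within $i$ hops of $r$ and within $h(r,u)-i+1$ hops of $u$. So every vertex $y$ of the geodesic satisfies
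\begin{equation}\label{eq:geo}
h(r,y)+h(y,u)\le h(r,u)+1.
\end{equation}

\begin{definition}
A \emph{spot} is a connected set $T$ that lies in a single level for some root $r$ and contains two vertices $u,v$, its \emph{ends}, with $h(u,v)\ge7$. Spots are \emph{far apart} if their pairwise hop distances are at least $10$.
\end{definition}

A spot is a place where the hop metric does not resemble a tree. The relation between connected parts of levels and separators of three vertices is known from the study of tree-length; see Berger and Seymour~\cite{BS}. The root and the two ends of a spot are three distinct vertices.

\begin{lemma}\label{lem:spot}
Let $T$ be a spot with root $r$ and ends $u,v$, and let $x\in T$. No subset of $\Ball(x,1)$ meets every $r$--$u$ path and every $r$--$v$ path.
\end{lemma}
\begin{proof}
Suppose a geodesic from $r$ to $u$ contains $y\in\Ball(x,1)$. Then $h(r,y)\ge h(r,x)-1=h(r,u)-1$. By~\eqref{eq:geo}, $h(y,u)\le2$, so $h(x,u)\le3$. If the same holds for $v$, then $h(u,v)\le6$.
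\end{proof}

\begin{lemma}\label{lem:level}
Fix a root $r$ and an integer $\ell\ge0$. Let $K$ be a component of $G-\Ball(r,\ell)$, and let $\partial K$ be the set of vertices outside $K$ that have a neighbour in $K$.
\begin{enumerate}
\item[(a)] $\partial K$ is connected and lies in level $\ell$.
\item[(b)] Every $x\in K$ is within $h(r,x)-\ell+1$ hops of $\partial K$.
\item[(c)] If $y\in\partial K$ and $\partial K\not\subseteq\Ball(y,20m)$ for an integer $m\ge1$, then $\partial K\cap\Ball(y,20m)$ contains $m$ spots that are far apart.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A vertex of $\partial K$ is in $\Ball(r,\ell)$ and has a neighbour outside it, so it is in level $\ell$. Both $K$ and $V\setminus K$ are connected, so the edges between them form a cycle in the planar dual. Consecutive edges of this cycle lie on a common triangle. Their ends outside $K$ are therefore equal or adjacent.

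(b) A geodesic from $r$ to $x$ meets $\partial K$. Apply~\eqref{eq:geo}.

(c) Follow a path in $\partial K$ from $y$ until it leaves $\Ball(y,20m)$. The value $h(y,\cdot)$ changes by at most $1$ per step. For $b=0,\dots,m-1$, take the subpath that ends at the first vertex of value $20b+7$ and starts at the last earlier vertex of value $20b$. It is a spot, and all its values lie in $[20b,20b+7]$.
\end{proof}

The next lemma chooses levels as Lipton and Tarjan do~\cite{LT}. Their fundamental cycles are not available, because chains of arcs can cross one another. We use instead a discrete form of Gromov's filling argument~\cite{Gro}.

\begin{lemma}\label{lem:sep}
Let $m\ge1$ be an integer, and suppose an arc system does not have $m^2$ spots that are far apart. For every $\beta:V\to\mathbb Q_{\ge0}$ there is a connected set $Y$, the union of at most $214m$ arcs, such that every component $K$ of $G-Y$ has $\beta(K)\le\beta(V)/2$. It can be found in time polynomial in the sizes of $G$, $\beta$ and the arc system.
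\end{lemma}
\begin{proof}
\emph{Partitioning the vertices.} Fix a root $r$. For $j=0,\dots,m-1$, consider the levels $\ell\equiv10j\pmod{10m}$. Suppose that for every $j$, one of these levels has a set $\partial K$ of hop diameter more than $20m$. Lemma~\ref{lem:level}(c) then gives $m$ spots in each of $m$ levels that differ pairwise by at least $10$, contrary to assumption. So for some $j$ all these sets have diameter at most $20m$. Select the levels of this $j$.

One part consists of all vertices up to and including the first selected level. For each selected $\ell$ and each component $K$ of $G-\Ball(r,\ell)$, the set $K\cap\Ball(r,\ell+10m)$ is another part. By Lemma~\ref{lem:level}(b), each part has hop diameter at most $2(10m+1)+20m\le42m$. A face meets at most two levels, and its vertices in one level are in one part. So every face meets at most two parts.

Choose a base vertex in each part. For each vertex $v$ fix a path $W_v$ to its base vertex, inside a chain of at most $42m$ arcs. For each pair of adjacent parts fix a \emph{link}: a path between their base vertices inside a chain of at most $85m$ arcs. For a face $\tau$, let $Y_\tau$ be the union of three arcs covering its edges, the chains of its three vertices, and the chain of the link if $\tau$ meets two parts. This set is connected and uses at most $214m$ arcs. We show that some $Y_\tau$ works, so the algorithm can try them all.

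\emph{Filling.} Suppose instead that for every face $\tau$, the graph $G-Y_\tau$ has a component $K_\tau$ with $\beta(K_\tau)>\beta(V)/2$. We add sets of edges, and sets of faces, modulo $2$. For an edge $e=uv$, let $C_e$ be the sum of $e$, $W_u$, $W_v$ and, if $u$ and $v$ are in different parts, their link. Let $V_e$ be the set of all vertices of these paths. Every degree in $C_e$ is even. So $C_e$ is the boundary of exactly two sets of faces, and they are complementary.

If $e$ is an edge of $\tau$, then $V_e\subseteq Y_\tau$. Hence $G-V_e$ has a unique component $K_e$ with more than half of $\beta$, and $K_e\supseteq K_\tau$. The set $K_e$ is connected and touches no edge of $C_e$, so all faces touching $K_e$ lie in the same one of the two sets. Let $\Phi_e$ be the other one.

Let $\tau$ have edges $e_1,e_2,e_3$. In $C_{e_1}+C_{e_2}+C_{e_3}$ each path $W_v$ occurs twice, and the link occurs twice or not at all. So this sum is the boundary of $\tau$. Therefore $\{\tau\}+\Phi_{e_1}+\Phi_{e_2}+\Phi_{e_3}$ has empty boundary, which means that it is empty or contains every face. A face touching $K_\tau$ is in none of the four summands, so
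\[
\{\tau\}=\Phi_{e_1}+\Phi_{e_2}+\Phi_{e_3}.
\]
Add these equations over all faces. The left side is the set of all faces. On the right each $\Phi_e$ occurs twice, so the right side is empty. This is a contradiction.
\end{proof}

\section{Building the Library}\label{sec:lib}

For $Y\subseteq V$ and a set of guards $N\subseteq F_s$, the sites in \emph{conflict} with $(Y,N)$ at scale $s$ are
\[
\Con_s(Y,N)=\{o\in F_s:\ \delta(v,o)<\delta(v,N)\text{ for some }v\in Y\}.
\]
Suppose each site has a \emph{rent} $\rho(o)\ge0$. The \emph{price} of $(Y,N)$ at scale $s$ is $w(N)+\rho(\Con_s(Y,N))$. The price of $(Y\cup Y',N\cup N')$ is at most the sum of the prices of $(Y,N)$ and $(Y',N')$. The \emph{mass} of a site is $\rho(o)\sqrt{w(o)}$.

We show that a spot forces a lot of mass near it. This is in the spirit of width--volume inequalities in geometry~\cite{Gut}.

\begin{lemma}\label{lem:rent}
Let $\sigma\ge1$, and suppose the total mass of $F_\sigma$ is less than $2^{-14}\sigma^{3/2}$. In polynomial time we can compute an arc system without spots, in which each arc has a guard set of price at most $3\sigma$ at scale $\sigma$.
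\end{lemma}
\begin{proof}
Put $m=2^{21}$ and $\lambda=128m=2^{28}$, so that $\lambda^{3/2}=m^2$. Consider the scales $s=\sigma,\sigma/\lambda,\sigma/\lambda^2,\dots$, ending with the first one below $1$. From the smallest scale upwards, we build arc systems $\cA_s$ whose arcs have price at most $3s$ at scale $s$, and which satisfy:
\begin{quote}
$(*)$ For every spot $T$ of $\cA_s$, the sites of $F_s$ located in $\Ball(T,1)$ have total mass at least $2^{-14}s^{3/2}$.
\end{quote}
For $s=\sigma$ this proves the lemma. For $s<1$ the set $F_s$ is empty. We take the single arc $V$ with no guards, and there are no spots.

\emph{Construction.} Let $s\ge1$, and write $h'$ and $\Ball'$ for the metric and balls of $\cA_{s/\lambda}$. Call the sites of $F_s\setminus F_{s/\lambda}$ \emph{new}. First add each edge to $\cA_s$, guarded by a nearest site of $F_s$ to each of its ends (with no guards if $F_s=\emptyset$). Its price is at most $2s$.

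Next consider each ordered pair $x\ne y$ with $h'(x,y)\le32m$. Take a shortest chain from $x$ to $y$, a path $W$ from $x$ to $y$ inside it, and the union $N$ of its guard sets. At scale $s/\lambda$, the price of $(W,N)$ is at most $32m\cdot3s/\lambda\le s$. List the new sites in $\Con_s(W,N)$ as $o_1,o_2,\dots$, and let $v_i$ be the first vertex of $W$ with $\delta(v_i,o_i)<\delta(v_i,N)$. Order the list by the position of $v_i$ on $W$, and then by $\delta(v_i,o_i)$.

If the list has total rent at most $s$, add the arc $W$ with guards $N$. Its price is at most $2s$.

Otherwise let $p$ be least with $\rho(o_1)+\dots+\rho(o_p)>s$. For each $i\le p$, add the arc that follows $W$ from $x$ to $v_i$ and then a shortest path to $o_i$. Give it the guards $N\cup\{o_i\}$. A site that conflicts on this shortest path is strictly closer to $v_i$ than $o_i$ is, by~\eqref{eq:path}. So every site in conflict with this arc is in $\Con_{s/\lambda}(W,N)$ or is one of $o_1,\dots,o_{i-1}$. The price is at most $s+w(o_i)+s\le3s$.

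Each scale has $O(|V|^2(|F|+1))$ arcs, so the construction takes polynomial time. Moreover, every vertex $x$ satisfies one of the following:
\begin{enumerate}
\item[(A)] the new sites located in $\Ball(x,1)$ have total rent more than $s$;
\item[(B)] $\Ball'(x,32m)\subseteq\Ball(x,1)$.
\end{enumerate}

\emph{Proof of $(*)$.} Let $T$ be a spot of $\cA_s$ with root $r$. Choose $x\in T$ minimizing $\ell_0=h'(r,x)$. In case~(A), the mass in $\Ball(x,1)$ is at least $s\sqrt{s/\lambda}=2^{-14}s^{3/2}$, as required.

Now assume~(B). Lemma~\ref{lem:spot}, applied to the set $\{r\}$, shows that $r\notin\Ball(x,1)$. So $\ell_0>32m$. For $b=1,\dots,m$, let $K_b$ be the component of $G-\Ball'(r,\ell_0-10b)$ that contains $T$. By Lemma~\ref{lem:level}(b), some $y_b\in\partial K_b$ has $h'(x,y_b)\le10m+1$. Thus
\[
\Ball'(y_b,20m)\subseteq\Ball'(x,31m)\subseteq\Ball(x,1).
\]
The set $\partial K_b$ meets every path from $r$ to $T$. By Lemma~\ref{lem:spot}, it is not contained in $\Ball'(y_b,20m)$. So Lemma~\ref{lem:level}(c) gives $m$ spots of $\cA_{s/\lambda}$ in $\partial K_b\cap\Ball'(x,31m)$ that are far apart.

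The levels for different $b$ differ by at least $10$, so all $m^2$ spots are far apart in $h'$. Their balls of radius $1$ in $h'$ are disjoint and lie in $\Ball'(x,32m)\subseteq\Ball(x,1)$. By $(*)$ for $s/\lambda$, the mass of $F_s$ in $\Ball(x,1)$ is at least $m^2\cdot2^{-14}(s/\lambda)^{3/2}=2^{-14}s^{3/2}$.
\end{proof}

We now remove the dependence on the rents by multiplicative reweighting, as in~\cite{Wel,Rac}. Put $c=2^{26}$.

\begin{lemma}\label{lem:lib}
Let $\sigma\ge1/4$ be a power of $4$, and let $r,u,v$ be distinct vertices. In time polynomial in $n$, $|F|$ and $\sigma$ we can compute a list of pairs $(Y,N)$ such that:
\begin{enumerate}
\item[(a)] in each pair, $Y$ is connected and meets every path between two of $r,u,v$, and $N\subseteq F_\sigma$ has $w(N)\le c\sigma$;
\item[(b)] for every $L\subseteq F_\sigma$ with $\sum_{o\in L}w(o)^{3/2}\le\sigma^{3/2}$, some pair has $w(L\cap\Con_\sigma(Y,N))\le c\sigma$.
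\end{enumerate}
\end{lemma}
\begin{proof}
If $F_\sigma=\emptyset$, take the single pair $(V,\emptyset)$. Otherwise $\sigma\ge1$. Start with $\psi(o)=1$ for all $o\in F_\sigma$, write $\Psi=\sum_o\psi(o)$, and run $M=\sqrt\sigma\,|F|$ rounds. In each round use the rents
\[
\rho(o)=2^{-15}\sigma^{3/2}\,\frac{\psi(o)}{\Psi\sqrt{w(o)}} .
\]
The total mass is $2^{-15}\sigma^{3/2}$, so Lemma~\ref{lem:rent} applies. Apply Lemma~\ref{lem:sep} to its arc system, with $m=1$ and with $\beta$ the indicator of $\{r,u,v\}$. Let $N$ be the union of the guard sets of the arcs in the resulting set $Y$. The pair $(Y,N)$ has price at most $642\sigma$ and satisfies~(a). Add it to the list, and multiply $\psi(o)$ by $1+1/\sqrt{w(o)}$ for each $o\in\Con_\sigma(Y,N)$.

One round increases $\Psi$ by $2^{15}\sigma^{-3/2}\Psi\,\rho(\Con_\sigma(Y,N))\le2^{25}\Psi/\sqrt\sigma$. Suppose $o$ is in conflict in $M_o$ rounds. Since $1+x\ge2^x$ on $[0,1]$, at the end
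\[
2^{M_o/\sqrt{w(o)}}\le\psi(o)\le|F|\exp(2^{25}M/\sqrt\sigma).
\]
As $\ln|F|\le M/\sqrt\sigma$, this gives $M_o/M\le c\sqrt{w(o)/\sigma}$. So the average of $w(L\cap\Con_\sigma(Y,N))$ over the list is at most $c\sum_{o\in L}w(o)^{3/2}/\sqrt\sigma\le c\sigma$.
\end{proof}

The \emph{library at scale $\sigma$} is the union of these lists over all triples of vertices. We compute it for every power $\sigma$ of $4$ in $[1/4,4w(F)]$, and we fix a spanning tree of $G[Y]$ for each of its pairs $(Y,N)$.

A \emph{basic path} is a path in one of these spanning trees or in one of the fixed shortest-path trees. A \emph{basic set} is a single site or the guard set of a library pair. The numbers of basic paths and basic sets are polynomial in $n+w(F)$.

\section{Decomposing a Solution}\label{sec:decomp}

Put $\kappa=\lceil2^{47}/\eps\rceil$ and $t=\kappa^2$. For $P\subseteq F$ define
\[
\varphi_s(P)=\sum_{o\in P}\min\{1,w(o)/s\}^{3/2}.
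\]
The \emph{scale} $\sigma(P)$ is the least power $\sigma\ge1/4$ of $4$ with $\varphi_\sigma(P)\le t$. It is at most $4w(F)$, and it does not increase when $P$ shrinks. If $\sigma=\sigma(P)\ge1$, then
\begin{equation}\label{eq:scale}
t<\varphi_{\sigma/4}(P)\le8\varphi_\sigma(P)\le8t.
\end{equation}

\subsection{Cutting One Region}

Fix a nonempty reduced set $O$. A \emph{configuration} $(R,\cF,P)$ consists of a collection $\cF$ of at most $4t$ disjoint connected vertex sets called \emph{fences}, a component $R$ of $G-\bigcup\cF$, and a set $P\subseteq O[R]$ of \emph{pending} sites.

A vertex $v\in R$ is \emph{inner} if its route stays in $R$. Otherwise it is \emph{hanging}, and its \emph{exit} is the first vertex of the route outside $R$. The exit lies in a fence. The \emph{trail} of $v$ is the longest initial segment of its route inside $R$. All vertices of a trail have the same site, and they are either all inner or all hanging with the same exit.

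\begin{lemma}\label{lem:cut}
Let $(R,\cF,P)$ be a configuration. Put $\sigma=\sigma(P)$ and $H=\{o\in P:w(o)>\sigma\}$, so that $|H|\le t$. There are a nonempty set $X\subseteq R$ and sets $Z\subseteq P\setminus H$ and $E\subseteq F_\sigma$ such that:
\begin{enumerate}
\item[(a)] $X$ is a union of at most $2t$ basic paths and contains the locations of $H$, its hanging vertices have at most $t$ distinct exits, and $E$ is a union of at most $t$ basic sets;
\item[(b)] $w(Z),w(E)\le2600\,c\kappa\sigma$, and both sets are empty if $\sigma=1/4$;
\item[(c)] every inner $v\in X$ with $o(v)\in P\setminus Z$ has $\delta(v,H\cup E)\le\delta(v,O)$;
\item[(d)] every component $R'$ of $G[R\setminus X]$ has $\varphi_{\sigma/4}(P[R'])\le\varphi_{\sigma/4}(P)/2$, and is adjacent to at most $4t$ sets among the fences and the components of $G[X]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Territories.} Attach each component of $G-\bigcup\cF$ other than $R$ to an adjacent fence. These enlarged fences are connected and partition $V\setminus R$. The \emph{territory} of a fence is its enlargement together with the hanging vertices whose exit it contains. The territory of $o\in P$ is the set of inner vertices $v$ with $o(v)=o$. Territories are disjoint. Those of fences and of sites in $H$ are \emph{hard}.

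\emph{Arcs.} We use three kinds of arcs.
\begin{enumerate}
\item Every edge of $G$.
\item For each fence, its enlargement together with the trails of at most two hanging vertices of its territory. For each $o\in P$, the union of the trails of two vertices of its territory, possibly equal.
\item Every path $W$ in the spanning tree of a library pair $(Y,N)$ at scale $\sigma$ that avoids all hard territories and damages sites of total weight at most $c\sigma$. Here $W$ \emph{damages} $o\in P$ if it contains a vertex $v$ of the territory of $o$ with $\delta(v,o)<\delta(v,N)$. We call $N$ the guard set of this arc.
\end{enumerate}
Because of the second kind, every territory has hop diameter at most $1$.

\emph{Counting spots.} Let $T$ be a spot with root $r$ and ends $u,v$. Let $L_T$ be the set of sites in $P\setminus H$ whose territories meet $\Ball(T,2)$. We claim that $\Ball(T,2)$ meets a hard territory or $\varphi_\sigma(L_T)>1$.

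Suppose neither holds. Lemma~\ref{lem:lib} gives a library pair $(Y,N)$ for $r,u,v$ with $w(L_T\cap\Con_\sigma(Y,N))\le c\sigma$. Since $T$ contains a $u$--$v$ path, there is a vertex $x\in Y\cap T$. Any path of the spanning tree of $Y$ that lies in $\Ball(T,2)$ avoids the hard territories and damages only sites of $L_T\cap\Con_\sigma(Y,N)$. It is therefore an arc. In turn, if a tree path starting at $x$ is an arc, its extension by one edge lies in $\Ball(x,2)$. By induction on length, every tree path starting at $x$ is an arc. Thus $Y\subseteq\Ball(x,1)$, which contradicts Lemma~\ref{lem:spot}. This proves the claim.

No territory is within $2$ hops of two spots that are far apart. So a family of spots that are far apart has at most
\[
|\cF|+|H|+\varphi_\sigma(P\setminus H)=|\cF|+\varphi_\sigma(P)\le5t<(3\kappa)^2
\]
members.

\emph{The cut.} Apply Lemma~\ref{lem:sep} twice with $m=3\kappa$. For the first separator $Y_1$, place each term of $\varphi_{\sigma/4}(P)$ at the location of its site. For the second separator $Y_2$, place a unit on one vertex of each fence. Together they use $\alpha\le1284\kappa$ arcs. Let $X$ consist of $(Y_1\cup Y_2)\cap R$, one arbitrary vertex of $R$, and the locations of $H$.

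An arc of the first or second kind meets $R$ in at most two initial segments of trails. So, besides the locations of $H$, the set $X$ consists of at most $2\alpha+1\le2600\kappa\le t$ \emph{pieces}. Each piece is an initial segment of a trail or an arc of the third kind.

For each piece of the third kind, put its guards in $E$ and the sites it damages in $Z$. For each other piece whose vertices are inner and have a site in $P\setminus H$, put that site in $E$. Each piece adds weight at most $c\sigma$ to each of $E$ and $Z$. Both sets lie in $F_\sigma$, which is empty if $\sigma=1/4$. The location of a site of $H$ is an inner vertex with that site, because $O$ is reduced. Pieces of the third kind contain only inner vertices. Statements (a), (b) and (c) follow.

For (d), the set $R'$ is connected and avoids $Y_1$, which gives the bound on $\varphi_{\sigma/4}$. A fence that is adjacent to $R'$ and avoids $Y_2$ lies in the same component of $G-Y_2$ as $R'$. There are at most $2t$ such fences. Each arc meets at most two fences, so at most $2\alpha$ fences meet $Y_2$. Finally, $G[X]$ has at most $t+2\alpha+1$ components. The total is at most $3t+4\alpha+1\le4t$.
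\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Let $\cV$ contain every union of at most $8t^2$ basic paths, and every component of the complement of such a union. Let $\cG$ contain every union of at most $15t^2$ basic sets. Empty unions are allowed. These families can be computed in the stated time.

Given $O$, which we may assume is reduced, we build the decomposition from the root configuration $(V,\emptyset,O)$. At a node $a$ with configuration $(R_a,\cF_a,P_a)$, Lemma~\ref{lem:cut} gives $\sigma_a,H_a,X_a,Z_a,E_a$. The components of $G[X_a]$ become fences \emph{created by} $a$. Each component $R'$ of $G[R_a\setminus X_a]$ becomes a child. Its fences are the old and new fences adjacent to $R'$, and its pending set is $P_a[R']\setminus Z_a$. By~(d), this is a configuration. The process ends because each $X_a$ is nonempty.

Put $D=\bigcup_aZ_a$. Every site of $O[R_a]\setminus D$ is pending at $a$.

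\medskip\noindent\textbf{Guards.}
Define sets $N_a$ from the root downwards, starting with $H_a\cup E_a$. For each exit $y$ of a hanging vertex of $X_a$, let $b$ be the node that created the fence containing $y$. Add to $N_a$ a site of $N_b$ nearest to $y$, if $N_b\ne\emptyset$. Let $\Gamma_a$ be the union of $N_a$ and the sets $N_b$ of the creators $b$ of the fences in $\cF_a$.

By~(a), each $N_a$ is a union of at most $3t$ basic sets. Since $(4t+1)\cdot3t\le15t^2$, we have $\Gamma_a\in\cG$. The region $R_a$ is a component of the complement of $\bigcup_bX_b$, taken over those at most $4t$ creators. So $R_a,X_a\in\cV$.

To prove~(i), we show by induction that $\delta(v,N_a)\le\delta(v,O)$ whenever $v\in X_a$ and $o(v)\notin D$. For inner $v$ this is~(c). If $v$ is hanging, its exit $y\in X_b$ has $o(y)=o(v)\notin D$. By induction,
\[
\delta(v,N_a)\le\delta(v,y)+\delta(y,N_b)\le\delta(v,y)+\delta(y,O)=\delta(v,O).
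\]

Every fence of $a$ is either a fence of its parent or was created by its parent. Hence $a$ buys only sites of $H_a\cup E_a$. The sets $H_a$ are disjoint, because a site of $H_a$ is located in $X_a$. It remains to bound $\sum_aw(E_a)$ and $\sum_aw(Z_a)$.

\medskip\noindent\textbf{Total weight.}
Only nodes with $\sigma_a\ge1$ contribute. Scales do not increase along a downward path. At most three nodes of such a path share a scale $\sigma\ge1$: by~\eqref{eq:scale} and~(d), a fourth would have $\varphi_{\sigma/4}(P_a)\le8t/2^3=t$, contrary to~\eqref{eq:scale}. Also by~\eqref{eq:scale},
\begin{equation}\label{eq:charge}
\sigma_a\le\frac8t\sum_{o\in P_a}\sigma_a\min\{1,w(o)/\sigma_a\}^{3/2}.
\end{equation}

The nodes at which a site $o$ is pending form a downward path. At most one of them has $\sigma_a<w(o)$, since then $o\in H_a$, and there the term of $o$ in the sum is at most $w(o)$. At a node with $\sigma_a=4^jw(o)$ and $j\ge0$, its term is $2^{-j}w(o)$. So the terms of $o$ add up to at most $(1+3\cdot2)w(o)=7w(o)$. The scales of the contributing nodes therefore add up to at most $56\,w(O)/t$. By~(b), each of $\sum_aw(E_a)$ and $\sum_aw(Z_a)$ is at most
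\[
\frac{2600\cdot56\,c}{\kappa}\,w(O)\le\eps\,w(O).
\]
This proves Theorem~\ref{thm:structure}, and with it Theorem~\ref{thm:main}. \qed

\section{Extensions}\label{sec:ext}

\subsection{Budgeted Maximum Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
For the first item, let $Q_0$ be the largest profit obtainable with one affordable centre. The optimum lies in $[Q_0,|\cC|Q_0]$. Run Algorithm~\ref{alg:main} with zero losses for every target $Q_0(1+\eps)^i$ in this range, and keep the most profitable solution. Every solution returned respects the budget. One feasible target is within a factor $1+\eps$ of the optimum, so we obtain at least a $1-2\eps$ fraction of the optimal profit.

For the second item we pass to a planar graph, as in~\cite{MP}. Draw the segment between every two disk centres, and make a vertex of every disk centre and every crossing. With Euclidean edge lengths, the graph distance between two disk centres is their Euclidean distance. Let $r^*$ be the largest radius. Represent a source $i$ of radius $r_i$ by a new vertex, joined to its disk centre by an edge of length $r^*-r_i$. Represent a target $j$ of radius $r_j$ by a point at its disk centre. The two closed disks intersect exactly when $\delta(j,i)\le r^*+r_j$. Let $u_j$ equal the profit of $j$ up to this distance, and zero beyond it.

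It remains to make the lengths rational. The input is rational, so we can compute a number $\gamma\ge2^{-\mathrm{poly}(n)}$ such that disjoint disks are at least $\gamma$ apart. Round each length down to a nonnegative rational, by less than $\gamma/|V|$. This preserves every comparison $\delta(j,i)\le r^*+r_j$, and the first item applies.
\end{proof}

\subsection{Discarding Only $z$ Points}

To prove Theorem~\ref{thm:exact} we pass the damaged sites to both sides of each cut, as in~\cite{MRR,PLW}. Regions then no longer have short descriptions, which is why the running time grows.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Delete the centres with $f_i>B$. If $B=0$, it is optimal to open all remaining centres and discard the $z$ points of largest loss. So assume $B>0$, and also $z<|\cX|$. Put $\nu=|\cC|$. Make each centre $i$ a site whose weight is the least power of $4$ that is at least $\max(1,\nu f_i/B)$. An optimal reduced set $O$ has $w(O)\le8\nu$. Assume $\eps\le1/8$.

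We build a binary tree. A node has a vertex set $R$, a pending set $P\subseteq O$, and the set $\Gamma$ of sites bought by its ancestors. We maintain
\begin{equation}\label{eq:inv}
\delta(v,P\cup\Gamma)\le\delta(v,O)\qquad\text{for all }v\in R.
\end{equation}
The root has $R=V$ and $P=O$. If $|P|\le t$, the node is a leaf and buys $P$.

Otherwise $\sigma=\sigma(P)\ge1$. Apply Lemma~\ref{lem:cut} to $(V,\emptyset,P)$ with $P$ in the role of $O$, so that all vertices are inner. The node buys $H\cup E$. Order the components of $G-X$ by their least vertex, in some fixed order of $V$. Let $A$ be the union of the shortest prefix that holds at least a quarter of $\varphi_{\sigma/4}(P)$, or of all components if there is no such prefix. Let $A'$ be the union of the others. By~(d), each of $A$ and $A'$ holds at most three quarters. The two children are
\[
\bigl(R\cap A,\ P[A]\cup Z\bigr)\qquad\text{and}\qquad\bigl(R\setminus A,\ P[A']\cup Z\bigr).
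\]
To check~\eqref{eq:inv}, consider the route from $v\in R$ to its site $o\in P$. If $o\in Z$, then $o$ is pending in both children. If $o\notin Z$ and the route meets $X$, then $\delta(v,H\cup E)\le\delta(v,P)$ by~(c). If the route avoids $X$, then $o$ is pending in the child containing $v$.

By~(b) and~\eqref{eq:scale},
\[
\varphi_{\sigma/4}(Z)\le8w(Z)/\sigma\le t/20\le\varphi_{\sigma/4}(P)/20.
\]
So each child retains at most $4/5$ of $\varphi_{\sigma/4}(P)$. Since $(4/5)^{10}<1/8$, at most ten internal nodes of a downward path share a scale. The depth is therefore $O(\log n)$, with an absolute constant.

Regard each site of $Z$ as continuing in the first child and starting a new copy in the second. The total weight of all copies is $w^*=w(O)+\sum w(Z)$. Each copy is pending along a downward path, so its terms in~\eqref{eq:charge} add up to at most $21$ times its weight. Thus each of $\sum w(Z)$ and $\sum w(E)$ is at most
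\[
\frac{2600\cdot168\,c}{\kappa}\,w^*\le\frac\eps4\,w^*.
\]
In particular $w^*\le2w(O)$. Each copy is bought at most once as a member of some $H$ or at a leaf. So, apart from one purchase of each site of $O$, the purchases have weight at most $\eps\,w(O)\le8\eps\nu$. There are at most $2\nu$ purchases, and they cost at most $(1+8\eps)B$. After rounding costs up to multiples of $\eps B/\nu$, they cost at most $(1+10\eps)B$. The leaves partition $V$. By~\eqref{eq:inv}, each vertex $v$ has a site within distance $\delta(v,O)$ that is bought at or above its leaf.

The algorithm searches all trees of this depth recursively. At a leaf it tries every set of at most $t$ sites. At an internal node it tries every union $X$ of at most $2t$ basic paths, every prefix $A$, and every purchase of at most $2t$ basic sets. Each call returns the least loss in $R$ for every rounded cost up to $(1+10\eps)B$ and every number of served points. There are $n^{O(t)}$ choices per call, so the time is $n^{O(t\log n)}=n^{O(\eps^{-2}\log n)}$. The tree constructed above is among those searched. Replacing $\eps$ by $\eps/10$ completes the proof.
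\end{proof}

\end{document}
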